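# Relative Poses Alone Bring Every Non-Collinear Formation of Unknown, Fully Actuated Rigid Bodies to Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers fully actuated rigid bodies on $\mathrm{SE}(3)$ that measure only relative poses and communicate without delay over a connected graph. No velocity or absolute pose is measured, and the masses and inertias are unknown. For every prescribed formation whose centers of mass are not collinear, we construct a hybrid feedback that globally asymptotically stabilizes the formation at rest, up to a common uniform translation. One controller works for all masses and all inertias satisfying the triangle inequalities, including identical bodies. Convergence is exponential on bounded sets of initial states, and sufficiently small disturbances and noise of size $\nu$ leave an error $O(\sqrt\nu)$. We also prove three converse results. No controller improves the exponent $1/2$ under disturbances. No continuous time-invariant dynamic feedback solves the problem, even locally. No collinear formation can be stabilized for all inertias.

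## 1. Introduction

Pose synchronization and formation control of rigid bodies have been studied through passivity and consensus methods (Hatanaka et al., 2012; Thunberg et al., 2016). The topology of $\mathrm{SO}(3)$ prevents continuous feedback from achieving global asymptotic stability (GAS). Synergistic hybrid feedback removes this obstacle (Mayhew and Teel, 2013; Wang and Tayebi, 2022). It has led to GAS on trees for attitudes (Boughellaba et al., 2025) and for poses (Lin et al., 2026).

A second line of work reduces the sensing requirements. Auxiliary systems can replace velocity measurements (Tayebi, 2008; Abdessameud and Tayebi, 2009), but they are driven by inertial information. The velocity-free scheme of Lin et al. (2026) needs the absolute pose of every body, and that of Afshari et al. (2026) needs inertial vectors. Conversely, the schemes of Bai et al. (2008) and Sarlette et al. (2009) avoid absolute attitudes but use absolute or relative angular velocities. This leaves a basic question: can a formation be assembled and stopped with neither kind of sensor?

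The difficulty is the common spin. Virtual springs and dampers between the bodies conserve angular momentum, so they cannot remove it. Near rest, the spin affects the measurements only at second order. General methods for such unobservable targets use probing or time-varying feedback (Coron, 1994; Shim and Teel, 2003; Brivadis et al., 2020). They rely on a model and give local or semiglobal results.

Our starting point is an old idea in mechanics: freely moving particles define an inertial frame (Tait, 1884). When two bodies coast, three range samples determine their true relative speed. If one sees the other moving faster than that, the observer must be rotating. We turn this comparison into a torque that never increases a suitable energy.

*Contributions:* The results below concern fully actuated bodies under Assumptions 1 and 2.

1. For every non-collinear formation, we give a hybrid controller that achieves GAS from relative poses alone. It uses neither the masses and inertias nor bounds on them. To our knowledge, no earlier scheme achieves this.
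2. The same controller converges exponentially and has asymptotic error $O(\sqrt\nu)$ under small perturbations of unknown size $\nu$. The exponent is optimal even among controllers that know all parameters.
3. A formation can be stabilized for all inertias if and only if it is non-collinear. Continuous time-invariant feedback fails for every formation.

Sections 2 and 3 give the notation and the problem. Section 4 constructs the potential functions, Section 5 presents the controller, and Section 6 states the converse results. All proofs are in the appendices.

## 2. Preliminaries

### 2.1 Notations

The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and the distance to a set $\mathcal A$ by $|x|_{\mathcal A}$. The standard basis of $\mathbb R^3$ is $b_1,b_2,b_3$, and $y^\times z=y\times z$. We set $\operatorname{Sgn}(e)=\{e/\|e\|\}$ for $e\ne0$ and let $\operatorname{Sgn}(0)$ be the closed unit ball.

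### 2.2 Special Euclidean Group $\mathrm{SE}(3)$

For $R\in\mathrm{SO}(3)$, $p\in\mathbb R^3$ and $\xi=(\omega,v)\in\mathbb R^6$, write
$$
\mathcal T(R,p)=\begin{bmatrix}R&p\\0&1\end{bmatrix},\qquad
\xi^\wedge=\begin{bmatrix}\omega^\times&v\\0&0\end{bmatrix},\qquad
\operatorname{Ad}_{\mathcal T(R,p)}=\begin{bmatrix}R&0\\p^\times R&R\end{bmatrix}.
$$

### 2.3 Hybrid Systems Framework

We follow Goebel et al. (2012). The *hybrid basic conditions* require closed flow and jump sets, locally bounded flow and jump maps with closed graphs and nonempty values, and convex values of the flow map.

We use the following consequence of their Theorems 6.30 and 7.12 and Lemma 7.20. Suppose that these conditions hold and that a compact set $\mathcal A$ is GAS. Then there is a class-$\mathcal{KL}$ function $\beta$ such that, for all $B,\eta>0$ and all sufficiently small disturbances and measurement errors, solutions with $|x(0)|_{\mathcal A}\le B$ satisfy
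$$
|x(t)|_{\mathcal A}\le\beta(|x(0)|_{\mathcal A},t)+\eta. \tag{1}
$$
The jump counter is omitted from the notation.

## 3. Problem statement

Consider $N$ bodies with poses $X_i=\mathcal T(R_i,p_i)$, where $p_i$ is the center of mass, and inputs $u_i=(\tau_i,f_i)\in\mathbb R^6$:
$$
\dot R_i=R_i\omega_i^\times,\qquad J_i\dot\omega_i=J_i\omega_i\times\omega_i+\tau_i,\qquad m_i\ddot p_i=R_if_i. \tag{2}
$$

**Assumption 1.** The interaction graph is undirected and connected. Neighbors measure their relative pose and can exchange and forward data without delay.

**Assumption 2.** One has $m_i>0$ and $0\prec J_i\preceq\frac12\operatorname{tr}(J_i)I_3$.

The last inequality is the triangle inequality for the principal moments. Every mass distribution satisfies it.

A *formation* is a list of points $d_1=0,d_2,\dots,d_N\in\mathbb R^3$. Put $v_i=R_i^\top(\dot p_i-\dot p_1)$ and $\xi_i=(\omega_i,v_i)$. The plant state is $x_p=(X_1^{-1}X_i,\xi_i)_{i\le N}$, and the target $x_p^*$ is given by
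$$
X_1^{-1}X_i=\mathcal T(I_3,d_i),\qquad \xi_i=0,\qquad i=1,\dots,N.
$$
Other desired relative attitudes reduce to this case by a change of body axes. The common linear velocity is left free, since it has no effect on any measurement.

A controller *stabilizes the formation* if its solutions exist for all $t\ge0$ and some nonempty closed set of closed-loop states with $x_p=x_p^*$ is asymptotically stable. A *perturbation of size $\nu$* adds a wrench of norm at most $\nu$ to each $u_i$ and multiplies each measured relative pose by $\exp(n(t)^\wedge)$, with $\|n(t)\|\le\nu$.

Until Section 6, the formation is non-collinear, so $N\ge3$. Label the bodies so that $d_2\times d_3\ne0$. We call body 1 the *root* and bodies 2 and 3 the *probes*. Choose a tree rooted at 1, with parent map $i\mapsto i^-$, in which the probes are leaves attached to the root. Its relative poses are obtained by composing measurements along paths of the graph.

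If the $d_i$ are distinct, two hops suffice. Indeed, some body has two neighbors in nonparallel directions, since otherwise connectivity would force collinearity. Take these three bodies as root and probes, extend the two edges to a spanning tree, and reattach the children of the probes to the root.

For $i\ge2$, the relative pose $\bar X_i=X_{i^-}^{-1}X_i=\mathcal T(\bar R_i,\bar p_i)$ satisfies
$$
\dot{\bar X}_i=\bar X_i\big(\xi_i-\operatorname{Ad}_{\bar X_i}^{-1}\xi_{i^-}\big)^\wedge. \tag{3}
$$

## 4. Potential function design

We use an instance of the potential of Wang and Tayebi (2022):
$$
U(R,\theta)=\operatorname{tr}\big(W(I_3-Re^{\theta u_c^\times})\big)+\theta^2/\pi^2,\qquad
\mu(R,\theta)=U(R,\theta)-U(R,\pi),
$$
with $W=\operatorname{diag}(1,2,3)$ and $u_c=(0,\sqrt{2/5},\sqrt{3/5})$.

**Lemma 1.** *The only critical point of $U$ with $\mu<1$ is its zero $(I_3,0)$. The Hessian there is positive definite.*

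*Proof.* See Appendix A.

Let $\iota_2=\iota_3=0$ and $\iota_i=1$ for $i\ge4$. For $i\ge2$, introduce states $\theta_i\in\mathbb R$ and $Z_i\in\mathbb R^{3\times4}$, and define
$$
\tilde p_i=\iota_i(\bar p_i-d_i+d_{i^-}),\qquad Y_i=[\,\bar R_i-I_3\;\;\tilde p_i\,],
$$
$$
P_i=U(\bar R_i,\theta_i)+\tfrac12\|\tilde p_i\|^2+\tfrac12\|Y_i-Z_i\|^2 .
$$
Thus the positions of the probes do not enter the potentials. The auxiliary states obey
$$
\begin{aligned}
&\dot\theta_i=-\partial_\theta U(\bar R_i,\theta_i),\quad \dot Z_i=Y_i-Z_i, &&\mu(\bar R_i,\theta_i)\le\tfrac34,\\
&\theta_i^+=\pi, &&\mu(\bar R_i,\theta_i)\ge\tfrac12 .
\end{aligned}\tag{4}
$$
Define $G_i\in\mathbb R^6$ by $G_i^\top\xi=\frac{d}{dh}P_i(\bar X_ie^{h\xi^\wedge},\theta_i,Z_i)|_{h=0}$, and put $G_1=0$. As in Lin et al. (2026), the gradients are distributed through the adjoint maps:
$$
(\tau_i^0,f_i^0)=-G_i+\sum_{l:\,l^-=i}\operatorname{Ad}_{\bar X_l}^{-\top}G_l. \tag{5}
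$$
Note that $f_2^0=f_3^0=0$. These wrenches damp relative motion only.

## 5. Hybrid formation scheme without velocity or absolute pose measurements

Bodies $i\ge4$ apply (5). The root and the probes apply
$$
u_1=(\tau_1^0+\tau^b,\,0),\qquad u_i=(\tau_i^0,\ \kappa^2\bar R_i^\top F_i),\quad i=2,3, \tag{6}
$$
where $\kappa$, $F_i$ and $\tau^b$ are defined next. In particular, the root always coasts.

### 5.1 Probing Cycle

The root and the probes share a force scale $g\ge0$ and a clock $\sigma\in[0,28]$ with
$$
\dot\sigma=\kappa:=1+g^2 .
$$
A *cycle* is one run of the clock, and $g$ is constant during it. Samples are taken at the *ticks* $\sigma=0,1,\dots,28$, and $F_i$ is held between ticks.

For $i=2,3$, let $y_i=\bar p_i$, which is measured. For the analysis, put $w_i=\bar R_iv_i/\kappa$ and $\Omega=\omega_1/\kappa$. With a prime denoting $d/d\sigma$, (2) gives
$$
y_i'=w_i-\Omega\times y_i,\qquad w_i'=-\Omega\times w_i+F_i/m_i. \tag{7}
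$$

*Calibration.* Apply $F_i=gb_1$ on $[1,2]$ and $F_i=0$ on $[0,1]$ and $[2,3]$. Then set
$$
\alpha_i=\|y_i(3)-y_i(2)-y_i(1)+y_i(0)\|,\qquad a=\min\{\alpha_2,\alpha_3,1\}.
$$
If $\Omega=0$, then $\alpha_i=g/m_i$.

*Five legs.* Let $z_1,\dots,z_4$ be the unit vertices of a regular tetrahedron centered at the origin, and let $z_5=0$. Leg $j$ occupies $[5j-2,5j+3]$. It aims to pass through $d_i$ with velocity $az_j$ at $\sigma_j:=5j+2$. At $k=5j-2$, compute
$$
\tilde y=y_i(k)-d_i+4az_j,\qquad \tilde w=y_i(k)-y_i(k-1)-az_j .
$$
Use the deadbeat commands $c=-\tilde y-\frac32\tilde w$ on $[k,k+1]$ and $c=\tilde y+\frac12\tilde w$ on $[k+1,k+2]$, with
$$
F_i=\frac{g\,c}{\max\{\alpha_i,\|c\|/15\}}. \tag{8}
$$
If the denominator vanishes, any $F_i$ with $\|F_i\|\le15g$ is allowed. On $[5j,5j+3]$ the probes coast, that is, $F_i=0$. At $\sigma_j$ they compute
$$
s_{ij}=\sqrt{\tfrac12\max\{0,\ \|y_i(5j)\|^2-2\|y_i(5j+1)\|^2+\|y_i(5j+2)\|^2\}}. \tag{9}
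$$

*Update.* At $\sigma=28$, compute the defect
$$
D=\sum_{i=2}^3\Big(s_{i5}+\sum_{j=1}^5\big(\|y_i(\sigma_j)-d_i\|+\|y_i(\sigma_j+1)-d_i-az_j\|\big)\Big).
$$
Reset the clock to zero and set
$$
g^+=\gamma g+D,\qquad
\gamma=\begin{cases}1/2,&D\le\varepsilon a,\\ \Lambda,&D\ge\varepsilon a,\end{cases} \tag{10}
$$
where $\Lambda=32000$ and $\varepsilon>0$ is a design constant. Both values are allowed at equality.

### 5.2 Braking Torque

The intervals $[\sigma_j,\sigma_j+1]$ are called *windows*. The root has two states $\hat y_2,\hat y_3\in\mathbb R^3$, which are reset to $y_2,y_3$ at every tick. Outside the windows, they are held and we put $e_i=0$. In window $j$, we put $e_i=y_i-\hat y_i$ and
$$
\dot{\hat y}_i\in e_i+\kappa s_{ij}\operatorname{Sgn}(e_i).
$$
The braking torque is
$$
\tau^b=y_2\times e_2+y_3\times e_3. \tag{11}
$$
So $\hat y_i$ follows $y_i$ exactly unless the apparent speed of the probe exceeds $\kappa s_{ij}$.

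### 5.3 Stability Analysis

Let $x$ collect $x_p$, all controller states, the tick index and the stored values. Let $\mathcal A$ be the compact set on which $x_p=x_p^*$, the states $\hat y_i$ and the stored samples of $y_i$ equal $d_i$, and all remaining variables except the clock and its index vanish.

When several jumps are enabled, any one of them may occur. The set-valued conventions above give the closed loop the hybrid basic conditions, and every state can flow or jump. Complete cycles are numbered $n=0,1,\dots$; an arbitrary initial state may first produce an incomplete one.

Consider the energy
$$
V=\frac12\sum_{i\ge1}\omega_i^\top J_i\omega_i+\frac12\sum_{i\ge4}m_i\|v_i\|^2+\sum_{i\ge2}P_i+\frac12\sum_{i=2}^3\|e_i\|^2 .
$$
The next three lemmas concern the unperturbed system.

**Lemma 2.** *In every complete cycle, $s_{ij}=\|w_i\|$ on window $j$, and*
$$
\dot V\le-\sum_{i\ge2}\big(|\partial_\theta U(\bar R_i,\theta_i)|^2+\|Y_i-Z_i\|^2\big)-\sum_{i=2}^3\|e_i\|^2. \tag{12}
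$$
*Ticks do not increase $V$, and each jump of a $\theta_i$ lowers it by at least $1/2$.*

*Proof.* See Appendix B.

The next lemma shows that a free spin cannot escape the brake in a cycle with a small defect.

**Lemma 3.** *There is $\varepsilon^*\in(0,1/16]$, depending only on $d_2,d_3$, with the following property. Let (7) hold on $[0,28]$, with $F_i=0$ on the windows, $s_{i5}=\|w_i(\sigma_5)\|$ and $a\in[0,1]$. Suppose that $\|\Omega'\|\le\|\Omega\|^2$, that $D\le\varepsilon^*a$, and that $\|y_i'\|\le\|w_i\|$ on all windows. Then $\Omega\equiv0$.*

*Proof.* See Appendix C.

The third lemma bounds the force scale in terms of the spin.

**Lemma 4.** *Let $0<\varepsilon\le1/16$. There are $C$ and $n_*$, depending on $\varepsilon$, the masses and the formation, such that the following holds. Let $n\ge1$, and let $\bar\omega$ bound $\|\omega_1\|$ from cycle $n$ onward. Then, during cycle $n$,*
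$$
\|y_i-d_i\|+\|w_i\|+g_{n+1}\le C(g_n+\bar\omega), \tag{13}
$$
*and*
$$
g_{n+n_*}\le\max\{g_n/2,\ C\bar\omega\}. \tag{14}
$$

*Proof.* See Appendix D.

These lemmas lead to the main result.

**Theorem 1.** *Let the formation be non-collinear and let Assumption 1 hold. There is $\varepsilon_0>0$, depending only on $d_2,d_3$, such that the controller (4)–(11) with $0<\varepsilon\le\varepsilon_0$ has the following properties for all masses and inertias satisfying Assumption 2.*

1. *The set $\mathcal A$ is globally asymptotically stable, and every maximal solution exists for all $t\ge0$.*
2. *There are $\lambda,C>0$, depending on the bodies and the design, such that for every $B>0$ there are $C_B,\nu_B>0$ for which*
$$
|x(t)|_{\mathcal A}\le C_B\,e^{-\lambda t}|x(0)|_{\mathcal A}+C\sqrt\nu \tag{15}
$$
*holds whenever $\sigma(0)=0$, $|x(0)|_{\mathcal A}\le B$ and the perturbation has size $\nu\in[0,\nu_B]$.*

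*Proof.* See Appendix E.

**Remark 1.** For pose synchronization with $N\ge3$, choose $d_2=\varrho b_1$, $d_3=\varrho b_2$ and all other $d_i=0$. The attitudes and linear velocities then synchronize exactly, the angular velocities vanish, and every limiting distance to the root is at most $\varrho$. Here $\varrho>0$ is arbitrary. Theorem 2 shows that $\varrho=0$ cannot be achieved for all inertias.

## 6. Limits of relative pose feedback

In this section a controller may be centralized and may know all parameters. Its only measurements are the relative poses.

**Theorem 2.** *Consider (2) with $N\ge2$ and any formation.*

1. *There are $c,\nu_0>0$, independent of the controller, with the following property. Take any causal controller, any unperturbed solution on $[0,\infty)$ and any $\nu\in(0,\nu_0]$. Then some solution with the same initial state, exact measurements and disturbance wrenches of norm at most $\nu$ satisfies*
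$$\limsup_{t\to\infty}\|x_p(t)-x_p^*\|\ge c\sqrt\nu .$$
2. *No finite-dimensional, continuous, time-invariant dynamic feedback has a locally asymptotically stable equilibrium with $x_p=x_p^*$.*
3. *If the formation is collinear and every $J_i$ is a multiple of $I_3$, then no causal controller stabilizes the formation.*

*Proof.* See Appendix F.

Together, the two theorems give a characterization.

**Corollary 1.** *Under Assumption 1, a formation of $N\ge2$ bodies can be stabilized from relative poses for all masses and inertias satisfying Assumption 2 if and only if it is non-collinear. In that case one controller does so globally for all these parameters. The optimal worst-case asymptotic error under small perturbations of size $\nu$ has order $\sqrt\nu$.*

**Remark 2.** The velocity-free scheme of Lin et al. (2026) is continuous and time-invariant near its equilibrium. By part 2 of Theorem 2, no scheme with this property can dispense with absolute measurements. Related obstructions for other systems appear in Coron (1994) and Brivadis et al. (2020).

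## 7. Conclusion

Relative poses suffice to assemble and stop any non-collinear formation of unknown, fully actuated rigid bodies. Exponential convergence is retained. The price of removing all inertial sensors is a square-root sensitivity to disturbances, together with the need for feedback that is not both continuous and time-invariant.

The constants were chosen for the proofs and have not been tuned numerically. Actuator limits, collisions and delays are not modeled. The transients can be large, so treating these constraints is the natural next step.

## Appendix A. Proof of Lemma 1

Since $W$ has distinct positive eigenvalues, the critical points of $Q\mapsto\operatorname{tr}(W(I_3-Q))$ on $\mathrm{SO}(3)$ are $I_3$ and $Q_k=2b_kb_k^\top-I_3$, $k=1,2,3$. At a critical point of $U$, the matrix $Re^{\theta u_c^\times}$ is one of these. Hence $0=\partial_\theta U=2\theta/\pi^2$. Direct computation gives
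$$
\mu(Q_k,0)=\tfrac{29}{5}-4k\big(1-(b_k^\top u_c)^2\big),
$$
which equals $9/5$, $1$ and $1$ for $k=1,2,3$.

For $R=e^{\phi^\times}$, the quadratic part of $U$ is
$$
\tfrac12(\phi+\theta u_c)^\top(6I_3-W)(\phi+\theta u_c)+\theta^2/\pi^2 ,
$$
which is positive definite. ∎

## Appendix B. Proof of Lemma 2

While a probe coasts, $p_i-p_1$ is affine in $\sigma$. The second difference of $\|y_i\|^2$ is therefore $2\|w_i\|^2$. This gives $s_{ij}=\|w_i\|$ and $\kappa s_{ij}=\|v_i\|$.

In a window, $\dot y_i=\bar R_iv_i-\omega_1\times y_i$, so
$$
\frac{d}{dt}\frac{\|e_i\|^2}{2}\le\|e_i\|\big(\|v_i\|-\kappa s_{ij}\big)-\|e_i\|^2-\omega_1^\top(y_i\times e_i). \tag{16}
$$
The first term vanishes. Summed over the probes, the last term cancels the power of $\tau^b$.

Since $f_1=0$, the frame translating with $p_1$ is inertial. By (3) and (5), the power of the wrenches (5) in this frame cancels the change of $\sum P_i$ caused by the motion of the $\bar X_i$. Omitting $f_1^0$ does not alter this power, because $v_1=0$. The remaining terms come from (4) and give (12).

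At a tick, each $e_i$ becomes zero. A jump of $\theta_i$ lowers $V$ by $\mu\ge1/2$. ∎

## Appendix C. Proof of Lemma 3

Write $\varepsilon$ for $\varepsilon^*$. All constants in this proof depend only on $d_2,d_3$. Since these vectors are independent, there is $c_d>0$ with
$$
\|z\times d_2\|+\|z\times d_3\|\ge c_d\|z\|,\qquad z\in\mathbb R^3. \tag{17}
$$

Put $\Omega_0=\Omega(\sigma_5)$. At $\sigma_5$ we have $\|y_i-d_i\|\le\varepsilon$ and
$$
\|\Omega_0\times y_i\|=\|w_i-y_i'\|\le2s_{i5}\le2\varepsilon a .
$$
For small $\varepsilon$, (17) yields $\|\Omega_0\|\le C\varepsilon a$. The bound on $\Omega'$ then gives $\|\Omega(\sigma)-\Omega_0\|\le C\varepsilon\|\Omega_0\|$ on $[0,28]$. This settles the case $a=0$.

Let $a>0$ and $j\le4$. On window $j$, the norm $\|w_i\|$ is constant and $\|y_i\|\le C+\|w_i\|$. Integrating (7) gives
$$
y_i(\sigma_j+1)-y_i(\sigma_j)=w_i(\sigma_j)+O\big(\varepsilon a(1+\|w_i\|)\big).
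$$
The left side is $az_j+O(\varepsilon a)$, because $D\le\varepsilon a$. Hence, at $\sigma_j$,
$$
y_i'=az_j+O(\varepsilon a),\qquad \Omega\times y_i=\Omega_0\times d_i+O(\varepsilon\|\Omega_0\|).
$$
It follows that
$$
\begin{aligned}
0\le\|w_i\|^2-\|y_i'\|^2&=2y_i'^\top(\Omega\times y_i)+\|\Omega\times y_i\|^2\\
&=2a\,z_j^\top(\Omega_0\times d_i)+O(\varepsilon a\|\Omega_0\|).
\end{aligned}
$$
Every $z\in\mathbb R^3$ satisfies $\min_{j\le4}z_j^\top z\le-\|z\|/3$. Thus $\|\Omega_0\times d_i\|\le C\varepsilon\|\Omega_0\|$ for both probes. For small $\varepsilon$, (17) forces $\Omega_0=0$. ∎

## Appendix D. Proof of Lemma 4

Let $\chi_i=\|y_i-d_i\|+\|w_i\|$ at the start of a cycle, and mark values for the next cycle by $+$. By (10), $g^+\ge g/2$, so $\kappa/\kappa^+\le4$. Since $z_5=0$ and $s_{i5}=\|w_i(28)\|$,
$$
\chi_i^+\le4D\le4g^+. \tag{18}
$$
Hence $\chi_i\le4g$ in every cycle $n\ge1$.

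Let $r$ be the maximum of $\|\Omega\times y_i\|+\|\Omega\times w_i\|$ over the cycle and both probes, and put $\hat g=\min\{g,1\}$. The cross products in (7) do not change norms, and $\|F_i\|\le15g$. So $\|y_i\|+\|w_i\|\le C(1+g)$, which gives $r\le C\bar\omega/(1+g)$. In particular,
$$
r\le C\bar\omega,\qquad r/\hat g\le C\bar\omega/g\quad(g>0). \tag{19}
$$
Integrating (7) bounds $\|y_i-d_i\|$, $\|w_i\|$, $\alpha_i$ and $D$ by $C(g+r)$. This proves (13).

Now consider a cycle in which $r/\hat g$ is sufficiently small. Calibration gives $\alpha_i=g/m_i+O(r)$, so $\hat g/C\le a\le2g/m_i$. Put $\rho=\max_i m_i\chi_i/g$. There are three cases.

*Case $\rho\le1$.* Suppose first that $r=0$. At $\sigma=3$ we have $\|y_i-d_i\|\le\frac92\alpha_i$ and $\|w_i\|\le2\alpha_i$. So $\|c\|\le13\alpha_i$ in the first leg, and (8) gives $F_i/m_i=c$. The two commands bring the tracking error exactly to zero. By induction, the same holds in the later legs, with $\|c\|\le8\alpha_i$.

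For small $r/\hat g$, all these quantities change by $O(r)$, so (8) remains unsaturated. Therefore $D=O(r)<\varepsilon a$ and $g^+\le3g/4$. By (18), $\rho^+\le1$.

*Case $\rho>1$ and $\gamma=1/2$.* By (18), $\chi_i^+\le4\varepsilon a\le8\varepsilon g/m_i$. Hence $\rho^+\le16\varepsilon\le1$.

*Case $\rho>1$ and $\gamma=\Lambda$.* Integrating (7) with $\|F_i\|\le15g$ gives
$$
\chi_i^+\le32\chi_i+7560\,g/m_i+O(r)\le8000(\chi_i+g/m_i).
$$
Hence $\rho^+\le(\rho+1)/4\le\rho/2$.

Initially $\rho\le4\max\{m_2,m_3\}$. In a run of such cycles, $\rho\le1$ therefore holds after at most $n_0$ cycles, where $n_0$ depends only on the masses. Until then $g$ grows by at most a fixed factor $C_1\ge1$ per cycle. Afterwards it is multiplied by at most $3/4$ per cycle. Choose $n_*>n_0$ with $C_1^{n_0}(3/4)^{n_*-n_0}\le1/2$.

Finally, take $K$ large. If $g_n>K\bar\omega$, then (19) and $g^+\ge g/2$ make $r/\hat g$ small in all of the next $n_*$ cycles, so $g_{n+n_*}\le g_n/2$. If $g_n\le K\bar\omega$, iterating (13) gives $g_{n+n_*}\le C\bar\omega$. ∎

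## Appendix E. Proof of Theorem 1

**Step 1: global convergence.** Let $\nu=0$ and $\varepsilon\le\varepsilon^*$. An initial incomplete cycle lasts at most 28 time units. During it the probe forces are bounded, and so are the probe positions and velocities. The stored speeds may be wrong, but (16) still gives $\dot V\le(\|v_2\|^2+\|v_3\|^2)/4$.

Afterwards $V$ is nonincreasing by Lemma 2, and the $\theta_i$ jump only finitely often. All variables entering $V$ are bounded. Lemma 4 then bounds $g$ and the remaining variables. So the clock rate is bounded, the solution exists for all $t\ge0$, and $V$ has a limit $V_\infty$.

Let $\bar g=\limsup g_n$, and choose cycles along which $g_n\to\bar g$. If $\bar g>0$, these cycles eventually have $\gamma=1/2$, since otherwise $\limsup g_n\ge\Lambda\bar g$. If $\bar g=0$, then $D\to0$ by (10).

By the Arzelà–Ascoli theorem, a subsequence of these cycles converges uniformly between ticks. In both cases the limit satisfies $D\le\varepsilon a$.

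The integral of the right side of (12) over these cycles tends to zero. So the limit satisfies
$$
\partial_\theta U=0,\qquad Y_i=Z_i,\qquad e_i=0,\qquad \tau^b=0 .
$$
On a window, $y_i=\hat y_i$ and $\|\hat y_i'\|\le s_{ij}$. Hence $\|y_i'\|\le\|w_i\|$.

Moreover, $\dot Z_i=0$, so every $Y_i$ is constant. The attitudes of all bodies and the centers of the bodies $i\ge4$ thus move as one rigid body about $p_1$. Consider
$$
\Pi=R_1^\top\Big(\sum_{i\ge1}R_iJ_i\omega_i+\sum_{i\ge4}m_i(p_i-p_1)\times(\dot p_i-\dot p_1)\Big).
$$
Each edge in (5) applies equal and opposite wrenches, and the omitted force $f_1^0$ has no moment about $p_1$. Therefore $\dot\Pi=\Pi\times\omega_1+\tau^b$. In the limit, $\Pi=\mathcal J\omega_1$ with the constant matrix
$$
\mathcal J=\sum_{i\ge1}R_1^\top R_iJ_iR_i^\top R_1+\sum_{i\ge4}m_i\big(\|h_i\|^2I_3-h_ih_i^\top\big),\qquad h_i=R_1^\top(p_i-p_1).
$$
Every summand satisfies $J\preceq\frac12\operatorname{tr}(J)I_3$, and hence so does $\mathcal J$. In principal axes, the three coefficients of the Euler equation $\dot\omega_1=\mathcal J^{-1}(\mathcal J\omega_1\times\omega_1)$ thus have modulus at most one. This gives $\|\Omega'\|\le\|\Omega\|^2$, and Lemma 3 yields $\Omega\equiv0$.

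The rigid body is therefore at rest, and (5) vanishes for all $i\ge2$. Induction from the leaves gives $G_i=0$. Since $Y_i=Z_i$, this means that $\tilde p_i=0$ and that $(\bar R_i,\theta_i)$ is a critical point of $U$. The limit also satisfies $\mu\le3/4$, so Lemma 1 gives $P_i=0$.

Hence $V_\infty=0$. In particular $\omega_1\to0$, and Lemma 4 gives $g\to0$, $y_i\to d_i$ and $w_i\to0$. The stored values are overwritten in each cycle, so $|x|_{\mathcal A}\to0$.

**Step 2: the tangent system.** We use a homogeneous approximation, in the spirit of Goebel and Teel (2010). Consider a perturbed cycle near $\mathcal A$. During a coast, $(p_i-p_1)''=O(\nu)$, and the measured squared ranges have errors $O(\nu)$. Thus
$$
s_{ij}^2=\|w_i(\sigma_j)\|^2+O(\nu),\qquad \big|s_{ij}-\|w_i(\sigma_j)\|\big|\le C\sqrt\nu. \tag{20}
$$
Apart from the clock, all other flow rates and post-jump deviations are $O(|x|_{\mathcal A}+\nu)$, and no $\theta_i$ jumps. For a cycle starting at $t_n$, with $|x(t_n)|_{\mathcal A}$ and $\nu$ small, Grönwall's inequality gives
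$$
|x(t)|_{\mathcal A}\le C\big(|x(t_n)|_{\mathcal A}+\sqrt\nu\big),\qquad t_n\le t\le t_{n+1}. \tag{21}
$$

Take solutions with $\sigma(0)=0$, initial distances $\ell_k\to0$ and perturbation sizes satisfying $\sqrt{\nu_k}/\ell_k\to0$. In local coordinates, divide all deviations from $\mathcal A$ by $\ell_k$. By (21), the rescaled solutions are bounded and equi-Lipschitz between ticks on any fixed number of cycles. A diagonal subsequence converges on all cycles.

The rules (8) and (10) are homogeneous and have closed graphs. The map $\operatorname{Sgn}$ is scale-invariant, with closed graph and convex values. Together with (20), this shows that the limit solves the *tangent system*, obtained by the following changes:

- Equations (2)–(5) are linearized, and each $P_i$ is replaced by its quadratic part.
- One has $\kappa=1$, $a=\min\{\alpha_2,\alpha_3\}$ and $s_{ij}=\|w_i(\sigma_j)\|$.
- Equation (7) becomes $y_i'=w_i-\omega_1\times d_i$, $w_i'=F_i/m_i$.
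- The braking torque is $\tau^b=d_2\times e_2+d_3\times e_3$.

We claim that every solution of this system converges to $\mathcal A$. We check each ingredient of Step 1.

*(a) Energy.* Inequality (16) holds with $d_i\times e_i$ in place of $y_i\times e_i$. So (12) holds for the quadratic part of $V$, which is positive definite in its variables by Lemma 1.

*(b) Force scale.* With $\hat g=g$ and $r=\max\|\omega_1\times d_i\|$, the bounds (19) are immediate. The rest of Appendix D is unchanged, so Lemma 4 holds.

*(c) Limiting cycle.* As in Step 1, there is a limiting cycle with no dissipation, with $D\le\varepsilon a$, and with $\|y_i'\|\le\|w_i\|$ on the windows. On it, $\omega_i=\omega_1$ for all $i$ and $v_i=\omega_1\times d_i$ for $i\ge4$. The linearized momentum balance is $\dot\Pi=\tau^b=0$, so $\omega_1$ is constant.

*(d) No hidden spin.* Leg 5 and (17) give $\|\omega_1\|\le C\varepsilon a$. On the other windows, $y_i'$ is constant and equals $az_j+O(\varepsilon a)$. Hence
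$$
0\le\|w_i\|^2-\|y_i'\|^2=2a\,z_j^\top(\omega_1\times d_i)+O(\varepsilon a\|\omega_1\|).
$$
As in Appendix C, this forces $\omega_1=0$ for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le\varepsilon^*$ depends only on $d_2,d_3$.

At rest, induction from the leaves makes the gradients of the quadratic potentials vanish. So the limiting energy is zero, and (b) proves the claim.

**Step 3: the local estimate.** There is an integer $k$ with the following property. If a cycle starts at a distance $\ell>0$ from $\mathcal A$ with $k\sqrt\nu\le\ell\le1/k$, then one of the next $k$ cycles starts at distance at most $\ell/2$.

Indeed, otherwise Step 2 would produce a tangent solution whose distance is at least $1/2$ at the start of every cycle. This contradicts the claim.

If instead $\ell\le k\sqrt\nu$, then (21) bounds the next starting distance by $C(k+1)\sqrt\nu$. For small initial distance and small $\nu$, we can therefore select cycle starts, at most $k$ cycles apart, whose distances satisfy
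$$
\ell_{\rm next}\le\max\{\ell/2,\ C(k+1)\sqrt\nu\}.
$$
Each cycle lasts at most 28 time units. With (21), this proves (15) near $\mathcal A$, with $\lambda=(\ln2)/(28k)$.

**Step 4: conclusion.** Let $\nu=0$. A solution starting sufficiently close to $\mathcal A$ stays close during an incomplete cycle, because there are at most 28 ticks, (9) is continuous, and all other deviations obey linear bounds. Step 3 then gives stability. With Step 1, this proves part 1.

Now fix $B$. By (1), for small $\nu$ all solutions with $|x(0)|_{\mathcal A}\le B$ are uniformly bounded. They also start a cycle in the neighborhood of Step 3 within a uniform time. If the initial state lies outside that neighborhood, its distance to $\mathcal A$ is bounded below, so this transient can be absorbed into $C_B$. This proves part 2. ∎

## Appendix F. Proof of Theorem 2

Let $q\in\mathbb R^{n}$, $n=6(N-1)$, be local coordinates for the relative poses near the target, and write $\omega=\omega_1$. For fixed $q$, the pair $(\dot q,\omega)$ is an invertible linear function of the velocities in $x_p$. Equations (2) take the form
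$$
(\ddot q,\dot\omega)=Q(q;\dot q,\omega)+H(q)u. \tag{22}
$$
Here $Q$ and $H$ are smooth, $Q$ is homogeneous quadratic in $(\dot q,\omega)$, and $H(q)$ has full row rank by full actuation.

*Part 1.* If the unperturbed solution already satisfies the bound, there is nothing to prove. Otherwise $\|x_p-x_p^*\|\le c\sqrt\nu$ for all $t$ after some time $T$. Keep the same $q(t)$ and $u(t)$, and for $t\ge T$ replace $\omega$ by
$$
\tilde\omega(t)=\omega(t)+3c\min\{\nu(t-T),\sqrt\nu\}\,b_1 .
$$
This solves (22) with a disturbance $\delta$ added to $u$, provided that
$$
H(q)\delta=Q(q;\dot q,\omega)-Q(q;\dot q,\tilde\omega)+(0,\dot{\tilde\omega}-\dot\omega).
$$
There is a solution with $\|\delta\|\le C(c^2+c)\nu$, which is at most $\nu$ for small $c$. The measurements are unchanged, so the controller admits the same evolution. Eventually $\|\tilde\omega\|\ge2c\sqrt\nu$.

*Part 2.* Let the controller be $\dot\zeta=\varphi(q,\zeta)$, $u=\psi(q,\zeta)$. Let $\Phi$ be the closed-loop vector field in the variables $(q,\dot q,\omega,\zeta)$. Since $Q$ is even in the velocities,
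$$
\Phi\circ S=S'\Phi,\qquad S=\operatorname{diag}(I_n,-I_n,-I_3,I),\qquad S'=\operatorname{diag}(-I_n,I_n,I_3,I).
$$
The map $S$ fixes any equilibrium with $x_p=x_p^*$, and $\det S=-1$ while $\det S'=1$. If the equilibrium is isolated, its index therefore equals its own negative, and so it is zero.

An asymptotically stable equilibrium is isolated and has index $\pm1$ (Krasnosel'skiĭ and Zabreĭko, 1984, Theorem 52.1). This also holds for merely continuous fields: a smooth strict Lyapunov function exists (Kurzweil, 1956), and the field is homotopic to its negative gradient. We have a contradiction.

*Part 3.* Let all $d_i$ be parallel to a unit vector $z$. A stabilizing controller has a solution that stays at the target. Along it, $\tau_i=0$ and all $f_i/m_i$ are equal.

For any $h\ne0$, the same inputs are compatible with
$$
R_i(t)=e^{htz^\times},\qquad p_i=p_1+d_i,\qquad m_1\ddot p_1=R_1f_1 .
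$$
Since $R_1^\top d_i=d_i$, this motion gives the same measurements. It is thus a closed-loop solution. It starts arbitrarily close to the target when $h$ is small, and it has $\omega_i\equiv hz$. This contradicts attractivity. ∎

## References

Abdessameud, A. and Tayebi, A. (2009). Attitude synchronization of a group of spacecraft without velocity measurements. *IEEE Trans. Automat. Control*, 54(11).

Afshari, M., Boughellaba, M. and Tayebi, A. (2026). Velocity-free attitude synchronization using vector measurements. arXiv:2609.14752.

Bai, H., Arcak, M. and Wen, J. T. (2008). Rigid body attitude coordination without inertial frame information. *Automatica*, 44(12).

Boughellaba, M., Berkane, S. and Tayebi, A. (2025). Global attitude synchronization for heterogeneous multi-agent systems on SO(3). arXiv:2501.11188.

Brivadis, L., Gauthier, J.-P., Sacchelli, L. and Serres, U. (2020). New perspectives on output feedback stabilization at an unobservable target. arXiv:2011.12395.

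Coron, J.-M. (1994). On the stabilization of controllable and observable systems by an output feedback law. *Math. Control Signals Systems*, 7.

Goebel, R., Sanfelice, R. G. and Teel, A. R. (2012). *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press.

Goebel, R. and Teel, A. R. (2010). Preasymptotic stability and homogeneous approximations of hybrid dynamical systems. *SIAM Review*, 52(1).

Hatanaka, T., Igarashi, Y., Fujita, M. and Spong, M. W. (2012). Passivity-based pose synchronization in three dimensions. *IEEE Trans. Automat. Control*, 57(2).

Krasnosel'skiĭ, M. A. and Zabreĭko, P. P. (1984). *Geometrical Methods of Nonlinear Analysis*. Springer.

Kurzweil, J. (1956). On the inversion of Lyapunov's second theorem on stability of motion. *Czechoslovak Math. J.*, 6.

Lin, F., Wang, M., Su, H., Zeng, Z. and Tayebi, A. (2026). Distributed global pose synchronization for heterogeneous multiple rigid body systems on SE(3). arXiv:2611.12851.

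Mayhew, C. G. and Teel, A. R. (2013). Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3). *IEEE Trans. Automat. Control*, 58(11).

Sarlette, A., Sepulchre, R. and Leonard, N. E. (2009). Autonomous rigid body attitude synchronization. *Automatica*, 45(2).

Shim, H. and Teel, A. R. (2003). Asymptotic controllability and observability imply semiglobal practical asymptotic stabilizability by sampled-data output feedback. *Automatica*, 39(3).

Tait, P. G. (1884). Note on reference frames. *Proc. Roy. Soc. Edinburgh*, 12.

Tayebi, A. (2008). Unit quaternion-based output feedback for the attitude tracking problem. *IEEE Trans. Automat. Control*, 53(6).

Thunberg, J., Hu, X. and Goncalves, J. (2016). Consensus and formation control on SE(3) for switching topologies. *Automatica*, 66. arXiv:1511.00240.

Wang, M. and Tayebi, A. (2022). Hybrid feedback for global tracking on matrix Lie groups SO(3) and SE(3). *IEEE Trans. Automat. Control*, 67(6).
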